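# Sustained catapults provably lead to feature learning in wide ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks trained above the critical learning rate undergo a "catapult", and experiments show that they then generalize better. We prove such an improvement for two-layer ReLU networks in the neural tangent parameterization, with both layers trained by gradient descent on Gaussian inputs in dimension $d$. The learning rate is held at $\kappa/\lambda(t)$, where $\lambda(t)$ is the current top eigenvalue of the tangent kernel, subject to a cap on the relative step length. Generalization has a sharp transition at $\kappa=2$. For $\kappa<2$, the network cannot learn a single ReLU neuron from any polynomial number of samples. For $2<\kappa\le4$, it catapults, aligns every neuron with the target, and reaches arbitrarily small test loss from $d^{1+\alpha}$ samples, for any $\alpha>0$, in $O(\log d)$ steps. At polynomial width, neither the linear nor the quadratic approximation of the network can reach such a test loss.

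## 1 Introduction

A wide network trained with a small learning rate stays close to its linearization and acts as a kernel method (Jacot et al., 2018; Du et al., 2019; Lee et al., 2019). It does not learn features (Yang & Hu, 2021), and it inherits the limitations of kernels. For example, kernel methods cannot learn one ReLU neuron in high dimension with polynomial resources (Yehudai & Shamir, 2019; Ghorbani et al., 2021).

This description requires a learning rate below $2/\lambda$, where $\lambda$ is the top eigenvalue of the tangent kernel. Above that value, Lewkowycz et al. (2020) found the catapult: the loss spikes, $\lambda$ drops, and training recovers. Zhu et al. (2024a) proved that a catapult occurs in the Neural Quadratic Model (NQM), the second-order Taylor expansion of the network

$$f(W;x)=\frac1{\sqrt{md}}\sum_{i=1}^m v_i\,\sigma(u_i\cdot x),\qquad \sigma(t)=\max(t,0).\tag{1}$$

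Their proof covers one training example or one-dimensional inputs. They observed that catapults improve the test loss, and they asked how the changed kernel relates to generalization and whether representations are learned. Later experiments showed that raising the learning rate to trigger further catapults improves both feature learning and test loss (Zhu et al., 2024b).

Can exceeding $2/\lambda$ make a wide network learn something that it cannot learn below $2/\lambda$? We study this question for the network (1) itself, trained by gradient descent (GD) with

$$\eta(t)=\min\left\{\frac{\kappa}{\lambda(t)},\ \frac{s\,\|W(t)\|}{\|\nabla\mathcal L(W(t))\|}\right\}.\tag{2}$$

The first term holds the learning rate at a fixed multiple of the current critical value, so a catapult does not stop when $\lambda$ drops. The second term, the *cap*, prevents a step from changing the weights by more than a small fraction $s$ of their norm. Similar rules have been used in experiments (Kalra & Barkeshli, 2024; Roulet et al., 2024; see Brock et al., 2021, for relative clipping).

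**Main contributions.** We work with Gaussian inputs and polynomial width, and prove the following.

1. For $2<\kappa\le4$ and arbitrary labels of bounded mean square, the ReLU network catapults. The loss rises to order $md$ and falls again, while $\lambda$ decreases by a factor of nearly $\sqrt{md}$ (Theorem 1).
2. When the labels come from one ReLU neuron and the network is wide enough, every schedule that stays a little below $2/\lambda(t)$ has test loss bounded away from zero. This holds at all times and for any polynomial sample size (Theorem 2).
3. On the same problem, rule (2) with $2<\kappa\le 4$ reaches arbitrarily small test loss from $d^{1+\alpha}$ samples (Theorem 3). An excess $\kappa-2$ of order $1/\log m$ suffices, and in that case there is also a schedule with no cap.
4. The linear model and the NQM fail on this problem for every choice of parameters (Proposition 1).

To our knowledge, this is the first proof that the threshold $2/\lambda$ separates nearly linear from super-polynomial sample complexity. Other analyses of catapults concern optimization (Meltzer et al., 2023; Gess & Heydecker, 2026), as do analyses of sharpness reduction at the edge of stability (Arora et al., 2022; Damian et al., 2023; MacDonald et al., 2025; MacDonald & Vidal, 2026). Closest in spirit, Ahn et al. (2023) found a step-size threshold for learning a bias in simplified two-layer models. Li et al. (2019) and Lu et al. (2023) proved benefits of large learning rates for noisy training on data with two types of features. Qiao et al. (2024) bounded the test error of stable minima in one dimension. Other known routes beyond kernels use a very large first-layer step followed by a fit of the second layer (Ba et al., 2022; Damian et al., 2022), or weight decay (Lyu et al., 2024). We use no regularizer, injected noise or layer-wise training, and every step satisfies $\eta(t)\lambda(t)\le\kappa$.

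**Mechanism of the transition.** The top eigenvector of the tangent kernel is nearly the constant function. Oscillation along it multiplies $\|u_i\|^2-v_i^2$ by the same factor for every neuron and leaves the directions of the $u_i$ unchanged. Contraction of such an imbalance by large steps is known for factorization problems (Wang et al., 2022). We show that in a ReLU network it can continue until the weights reach the mean-field scale (Chizat et al., 2019), where the labels can rotate the neurons. The main difficulty is that this takes at least order $\log m$ non-linear steps. A direct perturbation bound would lose a power of $m$, and we need a bound that loses only $m^{o(1)}$.

## 2 Notation and preliminary

The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,I_d)$. The parameters $W=(u_i,v_i)_{i\le m}$ are initialized independently of each other and of the data, with $u_i\sim\mathcal N(0,I_d)$ and $v_i\sim\mathrm{Unif}\{\pm1\}$. We set $\sigma'(t)=\mathbf 1\{t\ge0\}$.

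We write $\mathbb E_n$ for the average over training examples, $\|\varphi\|_n^2=\mathbb E_n\varphi^2$, and $\operatorname{avg}_i$ for the average over neurons. The residual is $r=f-y$ and the training loss is $\mathcal L=\frac12\|r\|_n^2$. GD is $W(t+1)=W(t)-\eta(t)\nabla\mathcal L(W(t))$. A superscript $+$ denotes the value after one step.

**Definition 1 (Critical learning rate).** The tangent kernel is $K(W;x,x')=\nabla f(W;x)\cdot\nabla f(W;x')$. Let $K(t)$ be its matrix on the training inputs at time $t$, and let $\lambda(t)=\lambda_{\max}(K(t))/n$. The critical learning rate at time $t$ is $2/\lambda(t)$.

**Assumption 1.** For a constant $\alpha\in(0,1)$, we have $n\ge d^{1+\alpha}$ and $d\le m\le d^{1/\alpha}$.

**Assumption 2** (used only where stated). The labels are $y=\sigma(\theta\cdot x)$ for a fixed unit vector $\theta$. The test loss is $\mathcal R(f)=\frac12\mathbb E_x(f(x)-\sigma(\theta\cdot x))^2$.

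Assumption 1 remains true if $\alpha$ is decreased. When Assumption 2 is not in force, $\theta$ is any fixed unit vector. We put

$$M=\sqrt{md},\qquad \zeta=d^{-\alpha/3},\qquad \mu=1/\sqrt{2\pi},\qquad S=\operatorname{artanh}s .$$

Asymptotic notation refers to $d\to\infty$. Hidden constants may depend on fixed parameters such as $\alpha$ and $s$, unless we call them absolute. The symbol $\tilde O$ hides factors $d^{o(1)}$. "With high probability" means with probability $1-o(1)$.

For unit vectors with $\omega\cdot\omega'=q$, the arc-cosine formula (Cho & Saul, 2009) and its gradient are

$$k(q):=\mathbb E[\sigma(\omega\cdot x)\sigma(\omega'\cdot x)]=qk'(q)+\mu^2\sqrt{1-q^2},\qquad k'(q)=\tfrac14+\mu^2\arcsin q,$$

$$B(\omega,\omega'):=\mathbb E[\sigma(\omega'\cdot x)\sigma'(\omega\cdot x)x]=k'(q)\,\omega'+\mu^2\sqrt{1-q^2}\,\omega .\tag{3}$$

The series $k(q)=\sum_jk_jq^j$ has $k_j\ge0$ for all $j$, and $k_j>0$ for even $j$. The map $B$ is Lipschitz with an absolute constant, because its coefficients are Lipschitz in the angle between $\omega$ and $\omega'$.

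## 3 Optimization dynamics in wide ReLU networks

**Dynamics equations.** Rescale the neurons and the learning rate by $(w_i,a_i)=(m/d)^{1/4}(u_i,v_i)$ and $h=\eta/M$. Let $\omega_i=w_i/\|w_i\|$ and $c_i=a_i\|w_i\|$. Then $f=\operatorname{avg}_i c_i\sigma(\omega_i\cdot x)$, and GD reads

$$w_i^+=w_i-a_ig_i,\qquad a_i^+=a_i-w_i\cdot g_i,\tag{4}$$

where $g_i=h\,b_r(\omega_i)$ and $b_\varphi(\omega):=\mathbb E_n[\varphi\,\sigma'(\omega\cdot x)x]$.

For a neuron with $|a|<\|w\|$, define

$$D=\|w\|^2-a^2,\qquad \tau=a/\|w\|,\qquad \chi=\operatorname{artanh}\tau .$$

Then $c=\frac D2\sinh2\chi$ and $\|w\|^2+a^2=D\cosh2\chi$. At initialization $D\approx M$, while the mean-field scale is $D=\Theta(1)$. If $g^\perp$ is the part of $g$ orthogonal to $\omega$, then (4) gives

$$D^+=D\big(1-(\omega\cdot g)^2\big)+a^2\|g^\perp\|^2.\tag{5}$$

A constant residual gives $g_i\approx z\omega_i$, with the same scalar $z$ for all neurons. When $g=z\omega$ exactly and $|z|<1$,

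$$\chi^+=\chi-\operatorname{artanh}z,\qquad \log D^+=\log D+\log(1-z^2),\qquad \omega^+=\omega.\tag{6}$$

In these coordinates the unstable mode translates all neurons equally. It therefore does not amplify their differences.

**Reference networks.** Let $\xi_i$ be the unit vector along the part of $u_i(0)$ orthogonal to $\theta$. In a *reference network*, all neurons share the same $\chi$ and $D$, and their directions are

$$\tilde\omega_i=q\,\theta+q_\perp\xi_i,\qquad q^2+q_\perp^2=1.$$

From now on, $\chi,D,\tau,c$ without an index belong to the reference network. Its distance from the trained network is

$$Y=\max_i\big(|\chi_i-\chi|+|\log(D_i/D)|+\|\omega_i-\tilde\omega_i\|\big).$$

**Theorem 1 (Catapult dynamics).** There are absolute constants $s_0,c_0>0$ with the following property. Suppose Assumption 1 holds and $\|y\|_n\le1$. Run GD with rule (2), a fixed $s\in(0,s_0]$, and $\kappa=2+\delta$, where $\alpha/\log m\le\delta\le2$. With high probability there is a time $T_1=O(\delta^{-1}\log m)$ such that:

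1. The loss starts at $O(\log^2d)$, reaches $\Omega(\delta md)$ before $T_1$, and is $O(d^{2\alpha/3})$ at $T_1$.
2. $\lambda(0)=\mu^2+o(1)$ and $\lambda(T_1)=\Theta(d^{\alpha/3}/\sqrt{md})$.
3. $\max_i\|u_i(T_1)/\vartheta-u_i(0)\|=o(\sqrt d)$ for a scalar $\vartheta>0$ with $\vartheta^2=\Theta(\lambda(T_1))$.
4. If $\delta\le c_0s^2/\log m$, the cap is inactive before $T_1$.

*Proof.* We divide the trajectory into two phases.

**Increasing phase.** The mean residual grows geometrically while the first layer hardly moves.

**Lemma 1.** With high probability there is a time $T_0=O(\delta^{-1}\log m)$ at which $Y=\tilde O(\zeta)$ for a reference network with $D=M$, $q=0$ and $\sqrt\zeta\le|\chi|\le10\sqrt\zeta$. The cap is inactive before $T_0$, and $\lambda(t)=\mu^2+o(1)$ for $t\le T_0$.

The proof is in Appendix B.

**Contracting phase.** The oscillation becomes non-linear, the loss peaks, and all neurons shrink together. Let $T(\Lambda)$ be the first time at which $M\lambda(t)\le\Lambda$.

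**Lemma 2.** Suppose that either (a) $\Lambda=1/\zeta$, or (b) Assumption 2 holds and $\Lambda$ is a sufficiently large constant, depending on $s$ and $\alpha$. Then, with high probability:

- $T(\Lambda)=O(\delta^{-1}\log m)$, and the loss reaches $\Omega(\delta md)$ before $T(\Lambda)$.
- At time $T(\Lambda)$, we have $Y=\tilde O(\zeta)$ for a reference network with $3\Lambda\le D\le7\Lambda$, $|\chi|\le S$ and $|q|\le1/8$. Also $M\lambda=\Theta(D)$, and in case (a) $q=0$.
- If $\delta\le c_0s^2/\log m$, the cap is inactive before $T(\Lambda)$.

The proof is in Appendix C.

Take $T_1=T(1/\zeta)$. The initial loss is bounded in Lemma 4 (Appendix A). At time $T_1$ we have $\|f\|_n=O(\operatorname{avg}_i|c_i|)=O(1/\zeta)$. The reference directions do not move in case (a), so $w_i(T_1)=\sqrt D\cosh\chi\,(\xi_i+o(1))$, whereas $w_i(0)=\sqrt M(\xi_i+o(1))$. All claims follow with $\vartheta=\sqrt{D/M}\cosh\chi$. ∎

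## 4 Generalization changes sharply at the critical learning rate

For a constant $p\ge1$, define $E_p=\frac12\sum_{j>p}k_j>0$. This is the test loss of the best polynomial of degree at most $p$.

**Sub-critical learning rates.** Below the threshold, no schedule helps, even if it is adaptive or runs forever.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $n\le d^p$ and $m\ge n^8$. Fix $\varepsilon>0$. With high probability, for every schedule with $0\le\eta(t)\lambda(t)\le2-1/\log^2d$ and every time $t$,

$$\mathcal R(f(W(t)))\ge E_p-\varepsilon,\qquad \max_i|\omega_i(t)\cdot\theta|\le\varepsilon .$$

For rule (2) with fixed $\kappa\in(0,2)$ and $s>0$, the training loss nevertheless tends to zero.

The proof, in Appendix E, combines standard lazy-training and dimension arguments.

**Super-critical learning rates.** The next theorem is our main result. Like the experiments of Zhu et al. (2024a), it concerns the best test loss reached during training.

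**Theorem 3 (Feature learning by catapult).** For every $\varepsilon\in(0,1)$ there is $s(\varepsilon)>0$ with the following property. Suppose Assumptions 1 and 2 hold. Run GD with rule (2), a fixed $s\in(0,s(\varepsilon)]$, and $\kappa=2+\delta$, where $\alpha/\log m\le\delta\le2$. With high probability there is a time $T=O(\delta^{-1}\log m)$ at which

$$\mathcal R(f(W(T)))\le\varepsilon,\qquad \min_i\ \omega_i(T)\cdot\theta\ge1-\varepsilon .$$

For example, take $n=d^{1.1}$, $m=d^9$ and a small $s$. With $\kappa=1.99$, the test loss never falls below $\frac18-\frac1{4\pi}-o(1)$, the loss of the best affine predictor. With $\kappa=2.01$, the same network on the same data reaches test loss $\varepsilon$ in $O(\log d)$ steps.

*Proof of Theorem 3.* Lemma 2(b) brings the network to the scale $D=\Theta(1)$. At this scale, a network within $o(1)$ of a reference network has test loss $\tilde{\mathcal R}+o(1)$, where

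$$\tilde{\mathcal R}=\tfrac12\big(c^2k(q^2)-2ck(q)+k(1)\big)=\tfrac12k(q^2)\big(c-c_*(q)\big)^2+\mathcal R_*(q),$$

$$c_*(q)=\frac{k(q)}{k(q^2)},\qquad \mathcal R_*(q)=\frac12\Big(k(1)-\frac{k(q)^2}{k(q^2)}\Big).$$

This follows from $\tilde\omega_i\cdot\tilde\omega_j=q^2+o(1)$ for $i\ne j$ (Lemma 4).

Put $P(c,q)=ck'(q^2)q-k'(q)$, so that $\partial_q\tilde{\mathcal R}=cP$. We have $\mathcal R_*(1)=0$ and

$$\mathcal R_*'(q)=c_*(q)\,P(c_*(q),q)<0\qquad(-1<q<1).\tag{7}$$

For $q\le0$ the sign is immediate. For $q>0$ it holds because $qk'(q)/k(q)$ is strictly increasing, as it is for any power series with nonnegative coefficients and at least two nonzero terms.

**Lemma 3.** Let $\varepsilon'\in(0,1)$, and let $s$ be sufficiently small in terms of $\varepsilon'$ alone. Let $\Lambda\ge s^{-2}$ be a constant as in Lemma 2(b). With high probability, at some time $T(\Lambda)+O(1)$ we have $Y=o(1)$ for a reference network with $D=\Theta(1)$, $|\chi|=O(1)$ and $\tilde{\mathcal R}\le\varepsilon'$.

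The proof is in Appendix D. Apply the lemma with $\varepsilon'=\min\{\varepsilon/2,\ \mathcal R_*(1-\varepsilon/2)\}$. The test loss is then at most $\varepsilon/2+o(1)$, and (7) gives $q\ge1-\varepsilon/2$. ∎

**Remark 1 (The cap is not the source of learning).** Suppose $\delta\le c_0s^2/\log m$, which is allowed after decreasing $\alpha$. By Lemma 2, the cap can then act only in the last $O(1)$ steps. Theorem 3 also holds for the uncapped schedule $\eta(t)=(2+\delta)/\lambda(t)$ before $T(\Lambda)$ and $\eta(t)=1/(10\lambda(t))$ afterwards. We verify this at the end of Appendix D.

**Linear and quadratic models.** Let $f_{\rm lin}$ and $f_{\rm quad}$ be the first- and second-order expansions of (1) at $W(0)$, as defined by Zhu et al. (2024a). Both keep the initial activation patterns. In particular, $f_{\rm quad}=M^{-1}\sum_iv_i(u_i\cdot x)\,\sigma'(u_i(0)\cdot x)$.

**Proposition 1.** Suppose Assumption 2 holds and $md\le d^p$. Fix $\varepsilon>0$. With high probability, $f_{\rm lin}(W)$ and $f_{\rm quad}(W)$ have test loss at least $E_p-\varepsilon$ for every $W$.

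The proof is in Appendix E. At polynomial width, the NQM therefore cannot reproduce the feature learning in Theorem 3, which requires activation patterns to change.

## 5 Summary and Discussion

**Summary.** For learning one neuron with a wide ReLU network, the critical learning rate is also a statistical threshold. Below it the network is a kernel method. Just above it, a sustained catapult removes the large scale of the initialization while preserving its random directions, and the network then learns the target feature from nearly linearly many samples.

**Future directions.** Our learning rate rises as $\lambda(t)$ falls, as in experiments with multiple catapults. The results do not cover the smaller gain seen after one catapult at a constant learning rate, or the iterates after time $T$. The contraction in Theorem 1 holds for arbitrary labels, but our analysis of the later steps uses a single-neuron target. Extending it to several neurons, to non-Gaussian inputs and to deep networks remains open.

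# Appendix

## A Concentration and the scale of the tangent kernel

**Lemma 4.** Suppose Assumption 1 holds, and either $\|y\|_n\le1$ or Assumption 2 holds. Then with high probability:

**(R1)** $\|\mathbb E_nxx^T\|\le2$, and for all unit vectors $\omega,\omega'$,
$$\|b_1(\omega)-\mu\omega\|\le\zeta,\qquad \|\mathbb E_n[\sigma(\omega'\cdot x)\sigma'(\omega\cdot x)x]-B(\omega,\omega')\|\le\zeta .$$

**(R2)** For all $i\ne j$, each of the following is at most $\zeta$:
$$|\xi_i\cdot\xi_j|,\quad \|\operatorname{avg}_l\xi_l\|,\quad \|\omega_i(0)-\xi_i\|,\quad \big|\|w_i(0)\|^2/M-1\big|,\quad |a_i(0)|/\sqrt M .$$

**(R3)** $\|y\|_n\le 1$, $\|r(0)\|_n\le\log d$ and $|\mathbb E_nr(0)|\ge1/\log d$.

*Proof.* (R1) Let $\bar x=(x,1)$. Since $n/d\to\infty$, we have $\|\mathbb E_n\bar x\bar x^T\|\le2$ with high probability. Let $G=\sigma'(\omega\cdot x)\sigma'(\omega'\cdot x)$. It suffices to show that $|(\mathbb E_n-\mathbb E)[G\,(e\cdot\bar x)^2]|\le\zeta$ uniformly over unit vectors $\omega,\omega',e$. The two claims then follow by applying the matrix $(\mathbb E_n-\mathbb E)[G\bar x\bar x^T]$ to $(0,1)$, with $\omega'=\omega$, and to $(\omega',0)$.

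For a class of sets of VC dimension $V$, the expected uniform deviation of empirical frequencies is $O(\sqrt{V/n})$ (Vershynin, 2018, Section 8.3). The sets $\{G=1,\ (e\cdot\bar x)^2>t\}$ are Boolean combinations of four half-spaces, so $V=O(d)$. By Markov's inequality and integration over $t\in[0,\log^2d]$, the deviation of $G\min\{(e\cdot\bar x)^2,\log^2d\}$ is at most $\sqrt{d/n}\,\log^3d=o(\zeta)$ with high probability.

The remainder is at most $4\phi(e\cdot\bar x)^2$, where $\phi(t)=(|t|-\frac12\log d)_+$. Its population mean is $o(d^{-2})$. The quantity $\|\phi(e\cdot\bar x)\|_n$ is $n^{-1/2}$-Lipschitz in the data, and it is $\sqrt2$-Lipschitz in $e$ on the event above. Gaussian concentration and a union bound over a $(1/d)$-net give
$$\sup_e\|\phi(e\cdot\bar x)\|_n^2=O(d\log d/n+d^{-2})=o(\zeta).$$

(R2) We have $\mathbb E\|\operatorname{avg}_l\xi_l\|^2=1/m\le 1/d$. The other quantities are uniformly $O(\sqrt{\log d/d})$ by standard tail bounds. This suffices because $\zeta\ge d^{-1/3}$.

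(R3) Under Assumption 2, (R1) gives $\|y\|_n^2=\frac12+O(\zeta)$. The bound on $\|r(0)\|_n$ follows from $\mathbb E\|f(W(0))\|_n^2=\frac12$. Now condition on the data and on the $u_i(0)$. By (R1) and (R2), $\mathbb E_nf(W(0))=m^{-1/2}\sum_iv_i\mu_i$ with coefficients $\mu_i=\mu+o(1)$. By the Berry–Esseen theorem, this sum lies within $1/\log d$ of $\mathbb E_ny$ with probability $o(1)$. ∎

The rest of Appendices A–D is deterministic on this event. By (R1), $\|b_\varphi(\omega)\|\le\sqrt2\|\varphi\|_n$. Put $N_i=\|w_i\|^2+a_i^2$, $N=\operatorname{avg}_iN_i$ and $\psi_i=\sigma(\omega_i\cdot x)-\mu$.

**Lemma 5.** We always have $\mu^2N/2\le M\lambda\le2N$. Suppose that $\gamma\le1$ and $|\omega_i\cdot\omega_j|+\zeta=O(\gamma^2)$ for all $i\ne j$. Then for all scalars $\beta_i$,

$$\|\operatorname{avg}_i\beta_i\omega_i\|+\|\operatorname{avg}_i\beta_i\psi_i\|_n=O(\gamma)\,(\operatorname{avg}_i\beta_i^2)^{1/2}.\tag{8}$$

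If also $|\tau_i|\le1/6$ and $N_i\le2N$ for all $i$, then $M\lambda=\mu^2N(1+O(\gamma))$.

*Proof.* By (R1), $\mathbb E_n\psi_i\psi_j=k(\omega_i\cdot\omega_j)-k(0)+O(\zeta)$. So the Gram matrices of the $\omega_i$ and of the $\psi_i$ have diagonal entries $O(1)$ and off-diagonal entries $O(\gamma^2)$. Since $1/m\le\zeta$, this gives (8).

Next, $M\lambda$ is the maximum over $\|\varphi\|_n=1$ of
$$Q(\varphi)=\operatorname{avg}_i\big[N_i(\omega_i\cdot b_\varphi(\omega_i))^2+a_i^2\|b_\varphi(\omega_i)^\perp\|^2\big].$$
We have $Q(\varphi)\le2N$ and $Q(1)\ge N(\mu-\zeta)^2$.

Let $\bar\varphi=\mathbb E_n\varphi$. Then $\omega_i\cdot b_\varphi=\mu\bar\varphi+\mathbb E_n\varphi\psi_i$, and the dual form of (8) gives $\operatorname{avg}_i(\mathbb E_n\varphi\psi_i)^2=O(\gamma^2)$. Splitting $\varphi$ into $\bar\varphi$ and $\varphi-\bar\varphi$ gives $\|b_\varphi^\perp\|^2\le2\zeta^2+4(1-\bar\varphi^2)$. Hence
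$$Q(\varphi)\le N\big(\mu^2\bar\varphi^2+\tfrac19(1-\bar\varphi^2)+O(\gamma)\big).$$
Since $\frac19<\mu^2$, the last claim follows. ∎

We also need that every reference network satisfies

$$\operatorname{avg}_jB(\tilde\omega_i,\tilde\omega_j)=\bar B_i+O(\zeta),\qquad \bar B_i:=k'(q^2)q\,\theta+\mu^2\sqrt{1-q^4}\,\tilde\omega_i .\tag{9}$$

Indeed, $\|\tilde\omega_i-\tilde\omega_j\|=\sqrt2|q_\perp|+O(\zeta)$ for $j\ne i$, so the angle between these vectors is $\arccos(q^2)+O(\zeta)$. Moreover $\operatorname{avg}_j\tilde\omega_j=q\theta+O(\zeta)$, and the term $j=i$ contributes $O(1/m)$.

## B Proof of Lemma 1

Write $\rho=\mathbb E_nr$ and $r_\perp=r-\rho$. Let $T_0$ be the first time at which $|\rho|\ge\sqrt\zeta M$, and let $\Gamma(t)=\sum_{j<t}h(j)\|r(j)\|_n$. We show by induction that for $t\le T_0$,

$$\Gamma(t)\le\sqrt\zeta\log^2d,\qquad \|r_\perp(t)\|_n\le|\rho(t)|\log^2d.\tag{10}$$

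This holds at $t=0$ by (R3).

The first inequality in (10), together with (4) and (R2), gives in turn

$$\|w_i\|=O(\sqrt M),\qquad |a_i|=\tilde O(\sqrt{\zeta M}),\qquad \|w_i-w_i(0)\|=\tilde O(\zeta\sqrt M).\tag{11}$$

So Lemma 5 applies with $\gamma=\tilde O(\sqrt\zeta)$, and $\lambda=\mu^2+\tilde O(\sqrt\zeta)$.

Suppose (10) holds up to a time $t<T_0$. With $h=\kappa/(M\lambda)$, the relative step length is at most $\sqrt2h\|r\|_n=\tilde O(\sqrt\zeta)$. Thus the cap is inactive, and $|a_i^+|=\tilde O(\sqrt{\zeta M})$. The residual changes by

$$r^+-r=-h\operatorname{avg}_i\big[\|w_i\|^2\,\mathbb E_n[r(\mu+\psi_i)]\,(\mu+\psi_i)\big]+\operatorname{avg}_i\big[a_i^+\big(\sigma(w_i^+\cdot x)-\sigma(w_i\cdot x)\big)\big].$$

By (8) and its dual, the first term is $-\kappa\rho$ plus an error of norm $\tilde O(\sqrt\zeta)\|r\|_n$. The second term has norm at most $2h\max_i|a_ia_i^+|\,\|r\|_n=\tilde O(\zeta)\|r\|_n$. Using the second inequality in (10), we obtain

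$$\rho^+=-\big(1+\delta+\tilde O(\sqrt\zeta)\big)\rho,\qquad \|r_\perp^+\|_n\le\|r_\perp\|_n+\tilde O(\sqrt\zeta)|\rho|.$$

Since $\delta=\Omega(1/\log d)$, we get $|\rho^+|\ge(1+\delta/2)|\rho|$, and the second inequality in (10) persists. Geometric growth gives
$$t=O(\delta^{-1}\log m),\qquad \sum_{j\le t}|\rho(j)|=O(\sqrt\zeta M/\delta),\qquad \max_{j\le t+1}\|r_\perp(j)\|_n=\tilde O(\zeta M).$$
Hence $\Gamma(t+1)=O(\sqrt\zeta\log d)$. This closes the induction and bounds $T_0$.

Before $T_0$ we have $\omega_i\cdot b_r(\omega_i)=\mu\rho+\tilde O(\zeta M)$. Summing (4) gives $a_i(T_0)=a+\tilde O(\zeta\sqrt M)$, where
$$a=-\mu\sqrt M\sum_{j<T_0}h(j)\rho(j)$$
does not depend on $i$. By (R1), $\rho(T_0)=\mu\sqrt M\,a+\tilde O(\zeta M)$. We also have $\sqrt\zeta M\le|\rho(T_0)|\le(3+o(1))\sqrt\zeta M$. Together with (11), this proves the lemma with $\chi=\operatorname{artanh}(a/\sqrt M)$ and $\tilde\omega_i=\xi_i$. ∎

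## C Proof of Lemma 2

### C.1 Coupling with a reference network

At each step, decompose the update of the trained network as
$$g_i=z\omega_i+e_i,\qquad z=h\mu^2\operatorname{avg}_jc_j .$$
We update the reference neurons by (4), using the *trained network's* $h$ and $z$:
$$\tilde g_i=z\tilde\omega_i+\tilde e_i,\qquad \tilde e_i=h\big(c\bar B_i-\mu^2c\,\tilde\omega_i-\iota B(\tilde\omega_i,\theta)\big).$$
The switch $\iota\in\{0,1\}$ determines whether the reference network sees the labels. The vector $\tilde g_i$ is a combination of $\theta$ and $\xi_i$ with coefficients independent of $i$, so the result is again a reference network. Because $z$ is shared, we never have to compare two separate trajectories of the unstable mode.

Define
$$A=|\chi|,\qquad \gamma=|q|+\frac1{AD}+\zeta^{1/4},\qquad \Delta_i=\omega_i-\tilde\omega_i,\qquad \bar\Delta=\operatorname{avg}_i\Delta_i,\qquad X=\|\bar\Delta\|.$$
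Call a time *regular* if $\sqrt\zeta\le A\le S$, $Y\le\zeta^{3/4}$ and $\gamma\le\gamma_0$. Here $\gamma_0$, like $s_0$, is a small absolute constant.

Let $U(A)=\operatorname{artanh}(\frac\kappa2\tanh2A)-A$. Convexity of $\operatorname{artanh}$ on $[0,1)$ and the mean value theorem give

$$(1+\delta)A\le U(A)\le(1+2\delta)A\qquad(0\le A\le S).\tag{12}$$

**Lemma 6 (One step).** At a regular time, $D/7\le M\lambda\le D/6$. Suppose in addition that one of the following holds:

- $\iota=0$, $q=0$ and $D\ge1/\zeta$;
- $\iota=1$ and Assumption 2 holds.

Then, with absolute constants,

$$A^+=\min\{U(A),\,S-A\}+O(\gamma A),\qquad \log\frac D{D^+}=\Theta(A^2),\qquad |q^+|\le|q|+O(\iota/D),\tag{13}$$

$$Y^+\le Y+O(AX+\gamma Y+\zeta),\qquad X^+\le X+O(\gamma Y+\zeta).\tag{14}$$

The cap is inactive if $A\le S/12$.

*Proof.* **Step 1: the kernel.** For $i\ne j$, both $\omega_i\cdot\omega_j$ and $\tilde\omega_i\cdot\tilde\omega_j$ equal $q^2+O(\zeta+Y)=O(\gamma^2)$. So (8) holds for both sets of directions. Lemma 5 gives $M\lambda=\mu^2D\cosh(2\chi)(1+O(\gamma))$. The first claim follows because $6<1/\mu^2<7$.

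**Step 2: the perturbations.** We show that

$$e_i-\tilde e_i=\frac{hc}4\bar\Delta+O\big(hD(\gamma Y+\zeta)\big).\tag{15}$$

By (3), $B(\omega,\omega')=\mu^2\omega+\frac14\omega'+B_1(\omega,\omega')$, where
$$B_1(\omega,\omega')=\mu^2\Big[\arcsin(\omega\cdot\omega')\,\omega'+\big(\sqrt{1-(\omega\cdot\omega')^2}-1\big)\omega\Big].$$
By (R1) and (9),
$$e_i/h=\tfrac14\operatorname{avg}_jc_j\omega_j+\operatorname{avg}_jc_jB_1(\omega_i,\omega_j)-b_y(\omega_i)+O(\zeta D),$$
$$\tilde e_i/h=\tfrac14\operatorname{avg}_jc\,\tilde\omega_j+\operatorname{avg}_jc\,B_1(\tilde\omega_i,\tilde\omega_j)-\iota B(\tilde\omega_i,\theta)+O(\zeta D).$$

We compare these term by term, using $|c_j-c|=O(DY)$. The summands with $j=i$ in the $B_1$ terms contribute $O(D/m)$ and may be dropped.

- The first terms differ by $\frac c4\bar\Delta+\frac14\operatorname{avg}_j(c_j-c)\omega_j$. The second summand is $O(\gamma DY)$ by (8).
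- In the arcsine part of $B_1$, the scalar coefficients differ by $O(DY)$, which costs $O(\gamma DY)$ by (8). Replacing $\omega_j$ by $\tilde\omega_j$ then costs $O(\gamma^2DY)$.
- The function $\sqrt{1-t^2}-1$ and its derivative are $O(\gamma^2)$ for $|t|=O(\gamma^2)$. So the other part of $B_1$ costs $O(\gamma^2DY)$.
- If $\iota=0$, the label term is $O(1)=O(\zeta D)$. If $\iota=1$, the label terms differ by $O(Y+\zeta)$, and $\gamma D\ge1$.

This proves (15).

**Step 3: the learning rate.** We have $|c|\ge AD$ and $Y+\zeta=O(\gamma A)$. Hence $z=h\mu^2c\,(1+O(\gamma))$. From the definition of $\tilde e_i$,

$$\|\tilde e_i\|=O\big(h(|c||q|+\iota)\big).\tag{16}$$

Together with (15), this shows that $\|e_i\|$ and $\|\tilde e_i\|$ are $O(\gamma|z|)$. The relative step length $\|W^+-W\|/\|W\|$ is therefore $|z|(1+O(\gamma))$.

These estimates hold for every $h>0$. Applying them to the two candidates in (2) gives
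$$|z|=\min\{\tfrac\kappa2\tanh2A,\ s\}\,(1+O(\gamma)),\qquad \operatorname{sign}z=\operatorname{sign}\chi .$$
In particular $|z|=\Theta(A)$ and $hD=\Theta(1)$. The cap is inactive if $A\le S/12$.

**Step 4: the reference network.** For $g=z\omega+e$, write the updated triple $(\chi^+,\log D^+,\omega^+)$ as the right side of (6) plus a correction $\Psi(\chi,\omega,z,e)$. The update is
$$w^+=\|w\|\big((1-z\tau)\omega-\tau e\big),\qquad a^+=\|w\|(\tau-z-\omega\cdot e).$$
So for $|\chi|,|z|,\|e\|\le1/10$, the map $\Psi$ has first and second derivatives bounded by absolute constants. It vanishes at $e=0$. At $e=0$, the derivative in $e$ of its $\omega$-component is
$$-\hat\tau(I-\omega\omega^T),\qquad \hat\tau=\tau/(1-z\tau).$$

Thus $\chi^+=\chi-\operatorname{artanh}z+O(\gamma A)$, which gives the formula for $A^+$. Equation (5) gives $D^+/D=1-z^2(1+O(\gamma))$.

If $\iota=0$ and $q=0$, then $\tilde e_i=0$ and the directions do not move. If $\iota=1$, then by (16),
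$$q^+=q-\hat\tau h\big(ck'(q^2)q-k'(q)\big)(1-q^2)+O(A^2q^2+D^{-2}).$$
Here $\hat\tau hc=\Theta(A^2)$ is positive and small. The resulting contraction of $q$ absorbs the error $O(A^2q^2)$, and the other terms are $O(1/D)$. This proves (13).

**Step 5: the distance.** The translation in (6) is the same for both networks, so their difference changes only through $\Psi$. By the derivative bounds, and because $\Psi$ vanishes at $e=0$,
$$\Psi(\chi_i,\omega_i,z,e_i)-\Psi(\chi,\tilde\omega_i,z,\tilde e_i)=\partial_e\Psi(\chi,\tilde\omega_i,z,0)(e_i-\tilde e_i)+O\big(\gamma(Y+\|e_i-\tilde e_i\|)\big).$$
Inserting (15) gives the bound on $Y^+$.

Averaging the $\omega$-components gives
$$\bar\Delta^+=\Big(1-\frac{\hat\tau hc}4\Big)\bar\Delta+\frac{\hat\tau hc}4\operatorname{avg}_i(\tilde\omega_i\cdot\bar\Delta)\tilde\omega_i+O(\gamma Y+\zeta).$$
The first coefficient lies in $[0,1]$, and the second term is $O(\gamma Y)$ by (8). This gives the bound on $X^+$. ∎

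### C.2 Iterating the one-step bounds

Start from Lemma 1 at time $T_0$. Use $\iota=0$ before $T_1=T(1/\zeta)$ and, in case (b), use $\iota=1$ from $T_1$ on. We prove by induction that all times in $[T_0,T(\Lambda)]$ are regular. Each estimate below at a time $t$ uses Lemma 6 only at earlier times.

At a regular time before $T(\Lambda)$ we have $D\ge6M\lambda>6\Lambda$, and one step at most halves $D$. Hence $D\ge3\Lambda$ up to and including $T(\Lambda)$. In the same way, $D\ge3/\zeta$ up to and including $T_1$.

Put $\underline A=\min\{A,S-A\}$. From (12) and (13),

$$\underline A^+\ge\underline A-O(\gamma),\qquad\text{and}\qquad (1+\delta-O(\gamma))A\le A^+\le S/2\ \text{ if }A\le S/12.\tag{17}$$

**Amplitude up to $T_1$.** Here $q=0$ and $\gamma=O(\zeta^{1/4})$. While $A\le S/12$, it grows by a factor of at least $1+\delta/2$ per step. This lasts $O(\delta^{-1}\log m)$ steps.

Once $A$ exceeds $S/12$, (17) keeps $\underline A\ge S/13$ for the next $\log^2d$ steps or until $T_1$. Each such step shrinks $D$ by a constant factor, so $T_1$ arrives within $O(\log d)$ steps. Thus $\sqrt\zeta\le A\le S$ throughout, and $T_1=O(\delta^{-1}\log m)$.

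We claim that $\underline A(T_1)\ge2A_0$ for a constant $A_0=A_0(s,\alpha)>0$. It remains to check the case in which $A\le S/12$ at all times before $T_1$. In that case $A(T_1)\le S/2$, and geometric growth gives
$$\frac{A(T_1)^2}{\delta}=\Omega\Big(\sum_{T_0\le j<T_1}A(j)^2\Big)=\Omega\Big(\log\frac{M}{D(T_1)}\Big)=\Omega(\log m).$$
The last equality uses $D(T_1)=O(1/\zeta)$ and $M\zeta\ge\sqrt m$. Since $\delta\log m\ge\alpha$, the claim follows.

**Amplitude after $T_1$, in case (b).** Add $\underline A\ge A_0$ to the induction hypothesis. Then $D$ decreases geometrically, so this period lasts $O(\log d)$ steps. Summing (13) gives $|q(t)|\le C/D(t)$, where $C$ depends only on $A_0$. After enlarging $C$,
$$\gamma(t)\le\frac{C}{D(t)}+\zeta^{1/4},\qquad \sum_{j=T_0}^{t}\gamma(j)\le\frac C\Lambda+o(1).$$
For a large constant $\Lambda$, these bounds and (17) preserve $\underline A\ge A_0$, $\gamma\le\gamma_0$ and $|q|\le1/8$.

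**Distance.** In total there are $O(\log^2d)$ steps. Over these steps $\sum\gamma=O(1)$, and $\sum A^2=O(\log d)$ by (13). The Cauchy–Schwarz inequality gives $\sum A=O(\log^{3/2}d)$.

Put $\ell=\log^{3/4}d$ and $Z=Y+\ell X$. By (14),
$$Z^+\le\big(1+O(A/\ell+\ell\gamma)\big)Z+O(\ell\zeta).$$
The product of the growth factors is $\exp(O(\log^{3/4}d))=d^{o(1)}$. Hence $Y=\tilde O(\zeta)\le\zeta^{3/4}$, which closes the induction. Since $T(\Lambda)$ is regular, Lemma 6 gives $D\le7\Lambda$ and $M\lambda=\Theta(D)$ at that time.

**Peak of the loss.** Consider the first time at which $A^2\ge\delta S^2/300$. Before it, $A\le S/12$ and $A$ grows geometrically, so $\sum A^2=O(S^2)$. Thus $D=\Theta(M)$ up to that time, and it precedes $T_1$. At that time (R1) gives
$$|\mathbb E_nr|=\mu|\operatorname{avg}_jc_j|+O(\zeta D+1)=\Omega(\sqrt\delta M).$$
Therefore $\mathcal L=\Omega(\delta md)$.

**The cap.** While $A\le S/12$, (12) and (13) give $(A^+)^2-A^2=O((\delta+\gamma)A^2)$. Summing, with absolute constants,
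$$A(t)^2\le100\zeta+O(\delta\log m)+O\Big(S^2\sum\gamma\Big).$$
If $\delta\le c_0s^2/\log m$, with $c_0$ small and $\Lambda$ large, the right side is below $(S/12)^2$. So $A$ never exceeds $S/12$ and the cap stays inactive. ∎

## D Proof of Lemma 3

From time $T(\Lambda)$ on, we update the reference network with the trained network's $h$ and with
$$\tilde g_i=h\big(c\bar B_i-B(\tilde\omega_i,\theta)\big)=z\,\tilde\omega_i+hP\,(\theta-q\tilde\omega_i).$$
In this appendix $P=P(c,q)$, and
$$\varrho=c-c_*(q),\qquad z=hk(q^2)\varrho,\qquad \nu=\frac{1+|c|}{D}.$$
The function $c_*$ is Lipschitz on $[-1,1]$ with values in $[0,\pi]$. Hence $\nu=\Theta((1+|\varrho|)/D)$.

We show by induction that, until $\tilde{\mathcal R}\le\varepsilon'$,

$$|\varrho|\le3sD,\qquad q\ge-\tfrac12,\qquad D\ge s^{-1/2}.\tag{18}$$

We also show that this takes at most $J$ steps, for a constant $J$ that depends only on $\varepsilon'$ and $\Lambda$. It therefore suffices to run the induction for $J+1$ steps.

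The conditions (18) hold at $T(\Lambda)$, by Lemma 2 and $\Lambda\ge s^{-2}$. They imply $\nu=O(\sqrt s)$. From Step 2 on, the constants in $O,\Omega,\Theta$ are absolute.

**Step 1: the two networks stay close.** During these steps the reference neurons satisfy $1\le\|\tilde w_i\|=O(1)$, and $h=O(1)$ by Lemma 5. On such a region the population field $\operatorname{avg}_jc_jB(\omega_i,\omega_j)-B(\omega_i,\theta)$ is Lipschitz in the maximum norm over neurons. It differs from the empirical field by $O(\zeta)$, by (R1). At the reference network it differs from $\tilde g_i/h$ by $O(\zeta)$, by (9). A bounded number of steps therefore preserves $Y=o(1)$.

**Step 2: the learning rate.** We claim that

$$hD=\Theta(1),\qquad |z|\le2s.\tag{19}$$

The relative step length of the reference network lies between $|z|$ and $|z|+h|\tau P|$. It is within $o(1)$ of that of the trained network. This gives $|z|\le2s$.

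By Lemma 5, $\kappa/(M\lambda)=\Theta(1/D)$. It remains to bound $h$ from below when the cap is active. In that case, using $|\tau|\le|c|/D$ and (18),
$$s-o(1)\le O(h)\Big(|\varrho|+\frac{(1+|\varrho|)^2}D\Big)=O(hsD).$$
This proves (19). The remaining steps use rule (2) only through (19).

**Step 3: reduced equations.** We have $|z|=\Theta(|\varrho|/D)$ and $|\tau|+|z|+h|P|=O(\nu)$. Expanding (4) and (5) gives

$$c^+=c-Dz+O(D\nu^3),\qquad \log\frac{D^+}D=-z^2+O(\nu^4),\qquad q^+=q-\frac hD\,cP\,(1-q^2)+O(\nu^4).\tag{20}$$

In particular $q^+-q=O(\nu^2)$.

**Step 4: the bound on $\varrho$ persists.** By (20), $\varrho^+/D^+=\varrho/D-z+O(\nu^3)$. The number $z$ has the sign of $\varrho$, and $\Omega(|\varrho|/D)\le|z|\le2s$. Hence
$$|\varrho^+|/D^+\le\max\{(1-\Omega(1))\,3s,\ 2s\}+O(s^{3/2})\le3s .$$

**Step 5: the bound on $q$ persists.** On $[-\frac34,0]$, let $F$ be an antiderivative of $k(q^2)/((1-q^2)k'(q))$. It is smooth, and $F'=\Theta(1)$.

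For $q\in[-\frac12,-\frac18]$,
$$-cP=\varrho k'(q)+c_*(q)k'(q)+c^2k'(q^2)|q|\ \ge\ \varrho k'(q)+\Omega(1+c^2).$$
So (20) gives
$$F(q^+)-F(q)\ge\frac zD+\Omega(\nu^2),\qquad \frac{c^+}{(D^+)^2}-\frac c{D^2}=-\frac zD+O(\nu^4).$$
Thus $F(q)+c/D^2$ increases at every step that starts in this interval. Each visit to the interval begins at $q\ge-\frac18-O(s)$, and $|c|/D^2=O(s)$. Therefore $q\ge-\frac18-O(s)>-\frac12$ throughout.

**Step 6: each step aligns or shrinks the neurons.** The set $\{q\in[-\frac12,1]:\mathcal R_*(q)\ge\varepsilon'/2\}$ is compact and does not contain $1$. By (7) and continuity, there is $\varepsilon_1\in(0,\sqrt{\varepsilon'}]$ such that $-cP(1-q^2)\ge\varepsilon_1$ whenever $q$ lies in this set and $|\varrho|\le\varepsilon_1$. If $\tilde{\mathcal R}>\varepsilon'$ and $|\varrho|\le\varepsilon_1$, then $q$ does lie in this set.

By (20), there are an absolute constant $C$ and a constant $\varepsilon_2\in(0,1]$, depending only on $\varepsilon'$, such that for small $s$:

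- If $|\varrho|\le\varepsilon_1$ (type I), then $q^+-q\ge\varepsilon_2\nu^2$ and $-C\nu^2\le\log(D^+/D)\le C\nu^4$.
- If $|\varrho|>\varepsilon_1$ (type II), then $q^+-q\ge-C\nu^2$ and $\log(D^+/D)\le-\varepsilon_2\nu^2$.

**Step 7: the bound on $D$ persists.** If $D\le\varepsilon_1/(3s)$, the step has type I by (18). Along consecutive type I steps we have $\sum\nu^2\le2/\varepsilon_2$, because $|q|\le1$. So along such steps $D$ falls by a factor of at most $e^{2C/\varepsilon_2}$.

Initially $D>\varepsilon_1/(3s)$, and one step at most halves $D$. Hence, for small $s$,
$$D\ge\frac{\varepsilon_1e^{-2C/\varepsilon_2}}{6s}\ge s^{-1/2}.$$
This completes the induction for (18).

**Step 8: termination.** Let $\Phi=q-\frac{C+1}{\varepsilon_2}\log D$. By Step 6, for small $s$, each step raises $\Phi$ by at least $\varepsilon_2\nu^2/2\ge\varepsilon_2/(2D^2)$. Monotonicity of $\Phi$ and $|q|\le1$ give $D=O(\Lambda)$. Since $\Phi\le1$, the number of steps is at most
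$$J=O(\varepsilon_2^{-2}\Lambda^2\log\Lambda).$$
This proves the lemma. ∎

*Verification of Remark 1.* Before $T(\Lambda)$, the uncapped schedule coincides with rule (2), by Lemma 2. Afterwards $h=1/(10M\lambda)$. Lemma 5 and $k(q^2)\le\frac12$ give $hD=\Theta(1)$ and
$$|z|\le\big(\tfrac{2\pi}{10}+o(1)\big)|\varrho|/D\le2s .$$
So (19) holds, and the proof above applies unchanged.

## E Proofs of Theorem 2 and Proposition 1

The following lemma is a version of the dimension argument for linear methods (see Hsu, 2021).

**Lemma 7.** Let $V$ be a random subspace of $L^2(\mathcal N(0,I_d))$ with $\dim V\le2d^p$, whose law is invariant under rotations of $x$. Then for every fixed $\varepsilon>0$, $\inf_{g\in V}\mathcal R(g)\ge E_p-\varepsilon$ with high probability.

*Proof.* By invariance, we may take $\theta$ uniform on the sphere and independent of $V$. Let $H_j$ be the orthonormal Hermite polynomials, and put $H_{j,\theta}=H_j(\theta\cdot x)$. Then $\langle H_{j,\theta},H_{j,\theta'}\rangle=(\theta\cdot\theta')^j$, and the squared Hermite coefficients of $\sigma$ are the $k_j$.

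Let $V_j$ be the orthogonal projection of $V$ onto the Hermite space of degree $j$, and let $\Pi_j$ project onto $V_j$. Every $g\in V$ satisfies
$$2\mathcal R(g)\ge\sum_{j>p}k_j\big(1-\|\Pi_jH_{j,\theta}\|^2\big).$$
Let $\theta'$ be an independent copy of $\theta$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt inner product gives
$$\mathbb E_\theta\|\Pi_jH_{j,\theta}\|^2\le\big(\dim V\cdot\mathbb E(\theta\cdot\theta')^{2j}\big)^{1/2}=O(d^{(p-j)/2})$$
for each fixed $j$. Since $\sum_jk_j<\infty$, dominated convergence and Markov's inequality finish the proof. ∎

*Proof of Proposition 1.* Both models lie in the span of the $md$ coordinate functions of the vectors $x\,\sigma'(u_i(0)\cdot x)$. This subspace has a rotation-invariant law, so Lemma 7 applies. ∎

*Proof of Theorem 2.* We follow the lazy-training argument of Du et al. (2019), with a path-length bound as in Oymak & Soltanolkotabi (2019). Let $\mathcal J(W)$ be the Jacobian of the training outputs, with norm $\|\cdot\|_n$ on the outputs. Then $\mathcal J\mathcal J^*=K/n$ and $\nabla\mathcal L=\mathcal J^*r$. Write $W_0=W(0)$ and $\mathcal J_0=\mathcal J(W_0)$.

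**Smallest eigenvalue.** Let $\hat x=x/\|x\|$. With high probability, $\|x_j\|^2/d\in[\frac12,2]$ and $|\hat x_j\cdot\hat x_l|\le d^{-1/3}$ for all $j\ne l$. The second-layer part of $K(0)$ has conditional mean with entries $\|x_j\|\|x_l\|\,k(\hat x_j\cdot\hat x_l)/d$.

Every entrywise power of the matrix $(\hat x_j\cdot\hat x_l)$ is positive semidefinite. For a fixed even exponent above $3p$, this power is $I+o(1)$ in operator norm. So the conditional mean has smallest eigenvalue $\Omega(1)$. The expected squared Frobenius deviation from the mean is $O(n^2/m)=o(1)$.

Hence, with high probability, $\|\mathcal J_0^*\varphi\|\ge2\varsigma\|\varphi\|_n$ for all $\varphi$, where $\varsigma=\Theta(n^{-1/2})$.

**Stability of the Jacobian.** Put $R=\sqrt n\log^4d$ and $\beta=(R^2/m)^{1/3}$. Let $n_\beta(x)=\#\{i:|u_i(0)\cdot\hat x|\le\beta\}$. If $\|W-W_0\|\le R$, at most $n_\beta(x)+R^2/\beta^2$ activation patterns at $x$ differ from their initial values. Hence
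$$\|\nabla f(W;x)-\nabla f(W_0;x)\|^2\le\frac{\|x\|^2}{md}\big(3R^2+2R^2/\beta^2+2n_\beta(x)\big).$$

The right side does not depend on $W$ and has expectation $O(\beta)$. By Markov's inequality, with high probability its empirical and population means are both at most $\epsilon_J^2$, where
$$\epsilon_J=\sqrt\beta\log d=\tilde O(n^{-7/6}).$$
Throughout the ball we therefore have $\|\mathcal J-\mathcal J_0\|\le\epsilon_J$ and $\|\mathcal J^*\varphi\|\ge\varsigma\|\varphi\|_n$.

**Path length.** Let $\delta_0=1/\log^2d$. Suppose the path so far has length at most $R/2$ and $\|r\|_n\le\log d$. The next step has length $\eta\|\mathcal J^*r\|\le2\|r\|_n/\varsigma\le R/2$, so it stays in the ball. Since $\eta\lambda\le2-\delta_0$,
$$\|(I-\eta\mathcal J\mathcal J^*)r\|_n^2\le\|r\|_n^2-\delta_0\eta\|\mathcal J^*r\|^2.$$
Integrating the Jacobian along the step then gives

$$\|r^+\|_n\le\|r\|_n-\Big(\frac{\delta_0\varsigma}2-2\epsilon_J\Big)\|W^+-W\|\le\|r\|_n-\frac{\delta_0\varsigma}4\|W^+-W\|.\tag{21}$$

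By induction and (R3), the total path length is at most $4\log d/(\delta_0\varsigma)\le R/2$. It follows that $\sum_t\eta(t)\|r(t)\|_n\le R/\varsigma=\tilde O(n)$.

**Conclusion.** By (4), each neuron moves by at most a fraction $\tilde O(n/M)=o(1)$ of its norm. With (R2), this gives $\max_i|\omega_i\cdot\theta|=o(1)$.

The displacement $W(t)-W_0$ is within $\epsilon_JR/\varsigma=o(1)$ of the range of $\mathcal J_0^*$. In $L^2$, the network is within $\epsilon_JR=o(1)$ of its linearization. Also $\mathbb E_x\|\nabla f(W_0;x)\|^2=O(1)$. Therefore, uniformly in $t$ and in the schedule, $f(W(t))$ is within $o(1)$ in $L^2$ of
$$V=\operatorname{span}\{f(W_0;\cdot),\ K(W_0;\cdot,x_1),\dots,K(W_0;\cdot,x_n)\}.$$
This subspace has a rotation-invariant law and dimension at most $n+1$. Lemma 7 gives the bound on the test loss.

Finally, consider rule (2) with fixed $\kappa<2$. Every step has length at most $R=o(\|W\|)$, so the cap is inactive and $\eta=\kappa/\lambda=\Omega(1)$. Since $\|W^+-W\|\ge\eta\varsigma\|r\|_n$, inequality (21) shows that the training loss tends to zero geometrically. ∎
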